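\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}

\title{A Short Proof of Mean-Square Convergence of the\\ Mini-Batch Stochastic Halpern Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mini-batch stochastic Halpern algorithm uses samples of a nonexpansive mapping to approximate the fixed point nearest to the initial point. A recent theorem of Iiduka states that it converges in mean square. The existing proof, like the classical deterministic one, shows in turn that the iterates are bounded, that their successive differences and residuals vanish, and that their cluster points are fixed points. We give a self-contained proof that needs none of these steps. It measures the error from a point that moves along a line segment toward the solution. With this choice, the one difficult term of the usual estimate becomes an arbitrarily small constant, and the theorem follows from a single scalar recursion. The only condition needed on the batch size is that its product with the step size tends to infinity.
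\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Halpern algorithm}
Let $T\colon\R^d\to\R^d$ be a nonexpansive mapping that has a fixed point, and let $\x^\star$ be the fixed point nearest to a given point $\x_0$. The Halpern algorithm \cite{halpern} approximates $\x^\star$ by
\begin{align}\label{H}
\x_{k+1}=H_{\alpha_k}(\x_k),\quad\text{where }H_\alpha(\x)\coloneqq\alpha\x_0+(1-\alpha)T(\x).
\end{align}
Wittmann \cite[Theorem 2]{wittmann} proved that $\x_k\to\x^\star$ whenever the step sizes satisfy
\begin{align}\label{step}
\lim_{k\to+\infty}\alpha_k=0,\quad
\sum_{k=0}^{+\infty}\alpha_k=+\infty,\quad\text{and}\quad
\sum_{k=0}^{+\infty}|\alpha_{k+1}-\alpha_k|<+\infty.
\end{align}

\subsection{Mini-batch stochastic Halpern algorithm}
When $T$ is an average of many mappings, the value $T(\x_k)$ in \eqref{H} can be estimated from $b_k$ random samples. Bounds on the residual $\|\x_k-T(\x_k)\|$ for such methods were obtained by Bravo and Contreras \cite{bravo} and by Pischke and Powell \cite{pischke}. The main theorem of Iiduka \cite[Theorem 3.1]{iiduka} concerns the iterates themselves. It states that $\E[\|\x_k-\x^\star\|^2]\to0$ under \eqref{step} and
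\begin{align}\label{batch_old}
\frac{1}{b_k}\le\alpha_k^2\ \ (k\ge0)\quad\text{and}\quad\sum_{k=0}^{+\infty}\frac{1}{\sqrt{b_k}}<+\infty.
\end{align}

\subsection{Motivation}
\subsubsection{The existing proof}
The usual analysis of \eqref{H} rests on the following inequality or a close variant of it:
\begin{align}\label{usual}
\|H_\alpha(\x)-\x^\star\|^2\le(1-\alpha)\|\x-\x^\star\|^2+2\alpha\langle\x_0-\x^\star,H_\alpha(\x)-\x^\star\rangle.
\end{align}
The inner product depends on the iterate, and most of the work goes into showing that its limit superior is nonpositive. To this end, one bounds the iterates, solves a recursion for $\|\x_{k+1}-\x_k\|$, deduces that the residual vanishes, and examines cluster points. A second recursion then gives convergence.

In \cite{iiduka}, the first three steps are carried out in expectation (Lemmas 3.1--3.3 there). The fourth takes a subsequence that converges in mean. This requires an additional argument, since bounded second moments alone do not provide such a subsequence, as independent random signs show.

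\subsubsection{Reduction to the deterministic algorithm}
The shortest alternative we know is to compare the random iterates with those of \eqref{H}, as Colao and Foglia \cite[Section 4]{colao} do for a Halpern-type stochastic gradient method, and then to quote Wittmann's theorem. However, that theorem is the noiseless case of the statement to be proved. Written out in full, this route contains all of the steps above, together with a third recursion for the distance between the two sequences. A real simplification must therefore shorten the deterministic argument as well.

\subsection{Contribution}
\subsubsection{Convergence from a single recursion}
Fix $t\in(0,1)$, and let $\z_t$ be the fixed point of the contraction $H_t$. For $\alpha\in[0,t]$, consider the point $\y=\x^\star+(\alpha/t)(\z_t-\x^\star)$ on the segment from $\x^\star$ to $\z_t$. We show that, for all $\x\in\R^d$,
\begin{align}\label{new}
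\|H_\alpha(\x)-\y\|^2\le(1-\alpha)\|\x-\y\|^2+2\alpha\langle\x_0-\x^\star,\z_t-\x^\star\rangle
\end{align}
(Lemma \ref{lem:2}). In contrast to \eqref{usual}, the inner product in \eqref{new} does not involve $\x$, and it is small when $t$ is small (Lemma \ref{lem:1}). Hence, nothing needs to be known about the iterates in advance. The point $\y$ moves when $\alpha=\alpha_k$ changes, but by the last condition in \eqref{step} it travels a finite total distance.

One recursion then gives mean-square convergence under \eqref{step} and $\alpha_kb_k\to+\infty$ (Theorem \ref{thm:1}). This includes the whole of \cite[Theorem 3.1]{iiduka}. The proof quotes no result on the Halpern algorithm and no lemma on real sequences. Beyond elementary inequalities, it uses the Banach contraction principle to define $\z_t$ and the Bolzano--Weierstrass theorem to find the limit of $\z_t$.

\subsubsection{Relation to earlier work}
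The points $\z_t$ were studied by Browder \cite{browder} and Halpern \cite{halpern}. Lemma \ref{lem:1} is the Euclidean case of their convergence theorem, which we prove for completeness. Comparing the iterates with the curve $(\z_t)$ goes back to \cite{halpern}, under conditions that exclude $\alpha_k=1/(k+1)$. Shioji and Takahashi \cite{shioji} and Xu \cite{xu} use $\z_t$ to control the inner product in \eqref{usual}, after first showing that the residual vanishes. Inequality \eqref{two_point} below is the two-point case of the computation behind Zarantonello's inequality \cite{zarantonello}, and the final recursion is of the familiar type treated in \cite{xu}.

The shift from $\x^\star$ to $\y$ was suggested by Riesz's proof of the mean ergodic theorem \cite{riesz}. There, $T$ is linear and $\x_0-\x^\star$ is approximated by a vector $\bm{v}-T(\bm{v})$; here, $(\z_t-\x^\star)/t$ plays the role of $\bm{v}$. To our knowledge, inequality \eqref{new} and the proof based on it are new, even in the absence of noise.

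\subsection*{Notation and definitions}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we put $[n]\coloneqq\{1,\dots,n\}$. For a random vector $\bm{X}$, we put $\|\bm{X}\|_{L^2}\coloneqq(\E[\|\bm{X}\|^2])^{1/2}$. Nonexpansive means $1$-Lipschitz. The set of fixed points of $T$ is $\Fix(T)$, and $P_C(\x)$ is the unique point of a nonempty closed convex set $C$ nearest to $\x$.

\section{Stochastic Nonexpansive Fixed Point Problem}\label{sec:2}
Our assumptions are those of \cite[Problem 2.1]{iiduka}.

\begin{problem}\label{prob:1}
Given mappings $T_1,\dots,T_n\colon\R^d\to\R^d$ and an $[n]$-valued random variable $\xi$, put $T(\x)\coloneqq\E[T_\xi(\x)]$. Suppose that
\begin{enumerate}
\item[(A1)] every $T_i$ is nonexpansive;
\item[(A2)] for some $\sigma\ge0$, we have $\E[\|T_\xi(\x)-T(\x)\|^2]\le\sigma^2$ for all $\x\in\R^d$;
\item[(A3)] $T$ has a fixed point.
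\end{enumerate}
For a given $\x_0\in\R^d$, find $\x^\star\coloneqq P_{\Fix(T)}(\x_0)$.
\end{problem}

As a convex combination of the $T_i$, the mapping $T$ is nonexpansive. Its fixed point set is therefore closed and convex \cite[Chapter 4]{bc}, so $\x^\star$ is well defined.

\section{Mini-Batch Stochastic Halpern Algorithm}\label{sec:3}
Algorithm \ref{algo:1} is the method analyzed in \cite{iiduka}.

\begin{algorithm}[ht]
\caption{Mini-batch stochastic Halpern algorithm}\label{algo:1}
\begin{algorithmic}[1]
\Require $\x_0\in\R^d$, step sizes $(\alpha_k)\subset(0,1]$, batch sizes $(b_k)\subset\{1,2,\dots\}$
\For{$k=0,1,2,\dots$}
\State Draw copies $\xi_{k,1},\dots,\xi_{k,b_k}$ of $\xi$, independent of each other and of all earlier draws
\State $T_{\bm{\xi}_k}(\x_k)\coloneqq\frac{1}{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}(\x_k)$
\State $\x_{k+1}\coloneqq\alpha_k\x_0+(1-\alpha_k)T_{\bm{\xi}_k}(\x_k)$
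\EndFor
\end{algorithmic}
\end{algorithm}

Each $\x_k$ takes finitely many values, so its moments are finite. With $H_\alpha$ as in \eqref{H}, the update reads
\begin{align*}
\x_{k+1}=H_{\alpha_k}(\x_k)+(1-\alpha_k)\e_k,\quad\text{where }\e_k\coloneqq T_{\bm{\xi}_k}(\x_k)-T(\x_k).
\end{align*}
Given $\x_k$, the error $\e_k$ is the average of $b_k$ independent vectors with mean zero and second moment at most $\sigma^2$. Thus, $\E[\e_k\mid\x_k]=\bm{0}$ and $\|\e_k\|_{L^2}^2\le\sigma^2/b_k$. Expanding the square gives, for every nonrandom $\y\in\R^d$,
\begin{align}\label{noise}
\|\x_{k+1}-\y\|_{L^2}^2\le\|H_{\alpha_k}(\x_k)-\y\|_{L^2}^2+\frac{\sigma^2}{b_k}.
\end{align}

\subsection{Convergence}\label{sec:3.1}
Replacing $T_i$ by $T_i(\cdot+\x^\star)-\x^\star$ and $\x_k$ by $\x_k-\x^\star$ preserves the assumptions and the algorithm. From now on, we therefore assume that
\begin{align*}
\x^\star=\bm{0},\quad\text{so that }\|T(\x)\|\le\|\x\|\text{ for all }\x\in\R^d.
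\end{align*}
For $t\in(0,1)$, the mapping $H_t$ is a contraction, so there is a unique point $\z_t$ with
\begin{align}\label{z}
\z_t=t\x_0+(1-t)T(\z_t).
\end{align}
We need two facts about this point.

\begin{lemma}\label{lem:1}
For all $t\in(0,1)$,
\begin{align}\label{z_ineq}
\|\z_t\|^2-(1-t)\|T(\z_t)\|^2\le2t\langle\x_0,\z_t\rangle.
\end{align}
Moreover, $\z_t\to\bm{0}$ as $t\to0$.
\end{lemma}

\begin{proof}
By \eqref{z},
\begin{align*}
\|\z_t\|^2-2t\langle\x_0,\z_t\rangle\le\|\z_t-t\x_0\|^2\le(1-t)\|T(\z_t)\|^2,
\end{align*}
which is \eqref{z_ineq}. Since $\|T(\z_t)\|\le\|\z_t\|$, it follows that $\|\z_t\|^2\le2\langle\x_0,\z_t\rangle$, that is, $\|\z_t-\x_0\|\le\|\x_0\|$. Hence, $(\z_t)$ is bounded. Each of its cluster points as $t\to0$ is a fixed point of $T$ by \eqref{z} and is at least as close to $\x_0$ as $\bm{0}$ is. Since $\bm{0}$ is the unique nearest fixed point, it is the only cluster point.
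\end{proof}

The next lemma is inequality \eqref{new}.

\begin{lemma}\label{lem:2}
Let $t\in(0,1)$, $\alpha\in[0,t]$, and $\theta\coloneqq\alpha/t$. Then, for all $\x\in\R^d$,
\begin{align*}
\|H_\alpha(\x)-\theta\z_t\|^2\le(1-\alpha)\|\x-\theta\z_t\|^2+2\alpha\langle\x_0,\z_t\rangle.
\end{align*}
\end{lemma}

\begin{proof}
Write $\z=\z_t$. In the identity
\begin{align*}
\|\x-\theta\z\|^2=(1-\theta)\|\x\|^2+\theta\|\x-\z\|^2-\theta(1-\theta)\|\z\|^2,
\end{align*}
the first two terms on the right do not increase when $\x$ and $\z$ are replaced by $T(\x)$ and $T(\z)$. Hence,
\begin{align}\label{two_point}
\|T(\x)-\theta T(\z)\|^2\le\|\x-\theta\z\|^2+\theta(1-\theta)\big(\underbrace{\|\z\|^2-\|T(\z)\|^2}_{\ge0}\big).
\end{align}
Multiplying \eqref{z} by $\theta$ gives $\theta\z=\alpha\x_0+(\theta-\alpha)T(\z)$. Using this, the convexity of $\|\cdot\|^2$, and then \eqref{two_point} with $\alpha=\theta t$, we obtain
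\begin{align*}
\|H_\alpha(\x)-\theta\z\|^2
&=\big\|(1-\alpha)\big(T(\x)-\theta T(\z)\big)+\alpha(1-\theta)T(\z)\big\|^2\\
&\le(1-\alpha)\|T(\x)-\theta T(\z)\|^2+\alpha\|T(\z)\|^2\\
&\le(1-\alpha)\|\x-\theta\z\|^2+\theta\big(\|\z\|^2-(1-t)\|T(\z)\|^2\big).
\end{align*}
By \eqref{z_ineq}, the last term is at most $2\alpha\langle\x_0,\z\rangle$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:1}
In Problem \ref{prob:1}, let $(\x_k)$ be generated by Algorithm \ref{algo:1}, where $(\alpha_k)$ satisfies \eqref{step} and $\alpha_kb_k\to+\infty$. Then
\begin{align*}
\lim_{k\to+\infty}\E\big[\|\x_k-P_{\Fix(T)}(\x_0)\|^2\big]=0.
\end{align*}
In particular, this holds under \eqref{step} and \eqref{batch_old}, since then $\alpha_kb_k\ge1/\alpha_k\to+\infty$.
\end{theorem}

\begin{proof}
Let $\epsilon>0$. By Lemma \ref{lem:1}, we can fix $t\in(0,1)$ with $2\langle\x_0,\z_t\rangle<\epsilon^2$. Choose $k_0$ such that, for all $k\ge k_0$,
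\begin{align*}
\alpha_k\le t\quad\text{and}\quad2\langle\x_0,\z_t\rangle+\frac{\sigma^2}{\alpha_kb_k}\le\epsilon^2.
\end{align*}
Put $\y_k\coloneqq(\alpha_k/t)\z_t$ and $r_k\coloneqq\max\{\|\x_k-\y_k\|_{L^2}-\epsilon,0\}$. For $k\ge k_0$, inequality \eqref{noise} and Lemma \ref{lem:2} give
\begin{align}\label{square}
\|\x_{k+1}-\y_k\|_{L^2}^2\le(1-\alpha_k)(\epsilon+r_k)^2+\alpha_k\epsilon^2\le\big(\epsilon+\sqrt{1-\alpha_k}\,r_k\big)^2,
\end{align}
where the second inequality follows by expanding and using $1-\alpha_k\le\sqrt{1-\alpha_k}$. By the triangle inequality,
\begin{align}\label{recursion}
r_{k+1}\le\sqrt{1-\alpha_k}\,r_k+\|\y_{k+1}-\y_k\|.
\end{align}
Iterating \eqref{recursion} yields, for $K>m\ge k_0$,
\begin{align*}
r_K\le r_m\exp\bigg(-\frac12\sum_{k=m}^{K-1}\alpha_k\bigg)+\frac{\|\z_t\|}{t}\sum_{k=m}^{+\infty}|\alpha_{k+1}-\alpha_k|.
\end{align*}
Letting $K\to+\infty$ and then $m\to+\infty$, we see from \eqref{step} that $r_k\to0$. Since $\|\x_k\|_{L^2}\le\epsilon+r_k+\|\y_k\|$ and $\y_k\to\bm{0}$, we conclude that $\limsup_{k\to+\infty}\|\x_k\|_{L^2}\le\epsilon$. As $\epsilon$ was arbitrary, the theorem follows.
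\end{proof}

\subsection{Discussion of batch sizes with examples}\label{sec:3.2}
This subsection is not needed for Theorem \ref{thm:1}. That theorem shows that the first condition in \eqref{batch_old} suffices by itself. Applying the same argument to each sample path shows that the second one does too.

\begin{proposition}\label{prop:1}
In Problem \ref{prob:1}, let $(\x_k)$ be generated by Algorithm \ref{algo:1}, where $(\alpha_k)$ satisfies \eqref{step} and $\sum_{k=0}^{+\infty}1/\sqrt{b_k}<+\infty$. Then $\x_k\to P_{\Fix(T)}(\x_0)$ in mean square and almost surely.
\end{proposition}

\begin{proof}
Take $\epsilon$, $t$, and $\y_k$ as in the preceding proof, and put $R_k\coloneqq\max\{\|\x_k-\y_k\|-\epsilon,0\}$. Once $\alpha_k\le t$, Lemma \ref{lem:2} and the computation in \eqref{square} give $\|H_{\alpha_k}(\x_k)-\y_k\|\le\epsilon+\sqrt{1-\alpha_k}\,R_k$. Hence,
\begin{align*}
R_{k+1}\le\sqrt{1-\alpha_k}\,R_k+\|\y_{k+1}-\y_k\|+\|\e_k\|.
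\end{align*}
We have $\sum_k\E[\|\e_k\|]\le\sum_k\|\e_k\|_{L^2}\le\sigma\sum_k1/\sqrt{b_k}<+\infty$, so $\sum_k\|\e_k\|<+\infty$ almost surely. Iterating as before gives $R_k\to0$ almost surely. Taking $L^2$ norms before iterating gives $\|R_k\|_{L^2}\to0$. Since $\|\x_k\|\le\epsilon+R_k+\|\y_k\|$, both claims follow on letting $\epsilon$ run through $1,1/2,1/3,\dots$.
\end{proof}

On the other hand, mean-square convergence can fail whenever $(\alpha_kb_k)$ is bounded. Let $d=1$, $T_1(x)=x+1$, $T_2(x)=x-1$, and $x_0=0$, with $\xi$ uniform on $\{1,2\}$. Then $T$ is the identity, $x^\star=0$, and $s_k\coloneqq\E[x_k^2]$ satisfies $s_{k+1}=(1-\alpha_k)^2(s_k+1/b_k)$. Suppose that \eqref{step} holds and that $\alpha_kb_k\le C$ for all $k$. Then
\begin{align*}
s_{k+1}-s_k\ge\alpha_k\left(\frac{(1-\alpha_k)^2}{C}-2s_k\right).
\end{align*}
If $s_k$ tended to $0$, the right-hand side would eventually exceed $\alpha_k/(2C)$. This would force $s_k\to+\infty$, a contradiction.

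For example, take $\alpha_k=(k+1)^{-a}$ and $b_k=\lceil(k+1)^c\rceil$, where $a\in(0,1]$ and $c\ge0$. Algorithm \ref{algo:1} then converges in mean square to $\x^\star$ for every instance of Problem \ref{prob:1} if and only if $c>a$. Condition \eqref{batch_old} requires $c>2$.

\section{Conclusion and Future Work}
Measuring the error from a point on the segment between $\x^\star$ and $\z_t$ reduces the mean-square convergence of the mini-batch stochastic Halpern algorithm to the recursion \eqref{recursion}. The case $n=1$ gives a proof of Wittmann's theorem in $\R^d$. Finite dimensionality was used only to show that $\z_t\to\x^\star$. By Browder's theorem \cite{browder}, this limit holds in norm for every nonexpansive mapping of a real Hilbert space that has a fixed point, so Theorem \ref{thm:1} and Proposition \ref{prop:1} hold in that setting as well.

Lemma \ref{lem:2} does depend on the inner product. It would be interesting to know whether an analogous inequality can shorten the proofs of the Banach space results in \cite{shioji,xu}.

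\begin{thebibliography}{99}

\bibitem{halpern}
B.~Halpern, Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.} \textbf{73}, 957--961 (1967).

\bibitem{wittmann}
R.~Wittmann, Approximation of fixed points of nonexpansive mappings. \emph{Arch. Math.} \textbf{58}, 486--491 (1992).

\bibitem{bravo}
M.~Bravo and J.~P.~Contreras, Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338 (2024).

\bibitem{pischke}
N.~Pischke and T.~Powell, Asymptotic regularity of a generalised stochastic Halpern scheme. arXiv:2411.04845 (2024).

\bibitem{iiduka}
H.~Iiduka, Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems. arXiv:2604.21443 (2026).

\bibitem{colao}
V.~Colao and K.~R.~Foglia, On the convergence of HalpernSGD. arXiv:2601.18906 (2026).

\bibitem{browder}
F.~E.~Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. \emph{Arch. Ration. Mech. Anal.} \textbf{24}, 82--90 (1967).

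\bibitem{shioji}
N.~Shioji and W.~Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. \emph{Proc. Amer. Math. Soc.} \textbf{125}, 3641--3645 (1997).

\bibitem{xu}
H.-K.~Xu, Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc.} (2) \textbf{66}, 240--256 (2002).

\bibitem{zarantonello}
E.~H.~Zarantonello, Projections on convex sets in Hilbert space and spectral theory. In: \emph{Contributions to Nonlinear Functional Analysis}, pp.~237--424. Academic Press, New York (1971).

\bibitem{riesz}
F.~Riesz, Some mean ergodic theorems. \emph{J. London Math. Soc.} \textbf{13}, 274--278 (1938).

\bibitem{bc}
H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edn. Springer, Cham (2017).

\end{thebibliography}

\end{document}
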